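# A sharp threshold for problem-independent random Fourier feature dequantization of quantum models with universal readouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dequantizing a parameterized quantum circuit (PQC) with random Fourier features requires a suitable distribution over frequencies, which is usually described through the unknown solution of the regression problem. We determine the cost of choosing it in advance, for PQCs that consist of a fixed, possibly mixed-state, data embedding with $N$ frequencies and a universal trainable readout. Suppose that for each model function and input distribution, some frequency distribution achieves regularized approximation error $O(M^{-\beta})$ with $M$ features. We prove that for each $M$ a single distribution achieves $O(M^{1-2\beta}\log N)$ for all of them. Explicit circuits on $d$-dimensional data show that this exponent is optimal for every $\beta\in[1/2,1)$. At $\beta=1/2$ and constant accuracy, each problem needs only constantly many features, while every fixed distribution over the circuit's frequencies needs $\Omega(2^{d/2})$. If the input distribution is known, the loss is only a factor $O(\log N)$ in the number of features, and this is also optimal. The upper bounds extend to restricted architectures when the assumption is placed on a polynomially larger circuit. They establish that the distributions exist, but do not find them efficiently.

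## 1 Introduction

A parameterized quantum circuit (PQC) with Hamiltonian data encoding computes a trigonometric polynomial in its input [SSM21]. One can therefore try to match its performance by classical regression with the same frequencies [SEM23]. Since there are typically exponentially many, Ref. [LTD+22] proposed to sample them, using random Fourier features (RFF) [RR07].

Sweke et al. [SRJ+25] analyzed this method for an arbitrary sampling distribution, called a *re-weighting*. Their central requirement is that the re-weighting be aligned with the optimal PQC function, as measured by a reproducing kernel Hilbert space (RKHS) norm. Ref. [SBS+25] identified the best re-weighting for a given function, and extended the analysis to quantum kernels and classification. Ref. [SSG25] showed that many of the associated kernels can be evaluated exactly.

A re-weighting tailored to the optimal function is of limited use to a learner who is looking for that function. Ref. [SRJ+25] accordingly distinguishes *problem-dependent* dequantization from *problem-independent* dequantization, in which one re-weighting serves every regression problem. It suggests two ways for an architecture to avoid the latter: it can contain a function whose spectrum is not concentrated, or it can contain concentrated functions that are not aligned with one another.

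In this work we ask how much the second mechanism can achieve by itself. We consider a fixed embedding with $N$ frequencies, followed by a universal readout. We assume that problem-dependent re-weightings achieve regularized approximation error $O(M^{-\beta})$ with $M$ features, and show the following.

1. **For $\beta>1/2$, one re-weighting suffices.** It achieves error $O(M^{1-2\beta}\log N)$ for all model functions and all input distributions. This gives a true-risk guarantee for every regression problem with bounded labels.
2. **The exponent is optimal.** For each $\beta\in[1/2,1)$ we construct a polynomial-size embedding which satisfies the assumption, but on which every fixed re-weighting has error $\Omega(M^{1-2\beta})$ for all $M<2^{d/2-1}$. At $\beta=1/2$ the separation is exponential.
3. **Given the input distribution, knowing the target saves at most a factor $O(\log N)$ in the number of features.** This holds for every $\beta$, and a second construction attains the factor.

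Section 2 fixes the setting, and Section 3 formulates the question and relates it to earlier work. Section 4 presents the guarantees and lower bounds, which we discuss in Sections 5 and 6. The longer proofs are in the appendices.

## 2 Setting and preliminaries

### 2.1 Regression problems and PQC models

Let $\mathcal X=[0,2\pi)^d$. A regression problem is a distribution $P$ on $\mathcal X\times\mathbb R$ with $\mathbb E y^2<\infty$, and its true risk is $R(f)=\mathbb E(y-f(x))^2$. We denote its marginal on $\mathcal X$ by $\mu$, and the inner product and norm of the real space $L^2(\mu)$ by $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$.

An *embedding* $x\mapsto\rho(x)$ is the state of an output register after a fixed data-dependent circuit. The circuit may re-upload the data and discard qubits.

**Definition 1: (Universal readout)** The model class of $\rho$ with a universal readout is
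$$\mathcal F_\rho=\{f_O(\cdot)=\operatorname{Tr}[O\rho(\cdot)]\;:\;O=O^\dagger,\ \|O\|\le1\}.$$

This class arises from applying an arbitrary trainable unitary to the register and one ancilla, and then measuring one qubit.

Throughout, $\Omega\subset\mathbb R^d$ is a set of $N\ge2$ frequencies, with $\omega$ and $-\omega$ identified, and
$$\ell:=\ln(2N).$$
If each coordinate enters through $L$ Pauli rotations $e^{-\mathrm ix_j\sigma/2}$, we take $\Omega=\Omega_L:=\{-L,\dots,L\}^d/\pm$. In this case $\ell=\Theta(d\log(2L))$.

### 2.2 Re-weightings and random Fourier features

A *re-weighting* is a probability distribution $p$ on $\Omega$. For $c\in\mathbb C^\Omega$ we write
$$g_c(x)=\operatorname{Re}\sum_\omega c_\omega e^{\mathrm i\langle\omega,x\rangle},\qquad \|c\|_p^2=\sum_\omega\frac{|c_\omega|^2}{p(\omega)},$$
with $0/0=0$ and $a/0=\infty$ for $a>0$. The least $\|c\|_p$ with $g_c=g$ is the RKHS norm of $g$ for the kernel $\sum_\omega p(\omega)\cos\langle\omega,x-x'\rangle$. As in Ref. [SBS+25], the Cauchy–Schwarz inequality shows that $p\propto|c|$ is optimal for given $c$, so that
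$$\min_p\|c\|_p=|c|_1:=\sum_\omega|c_\omega|.\tag{1}$$

**Algorithm 1: (RFF regression)** Draw $M$ independent pairs $(\omega_i,\gamma_i)$, with $\omega_i\sim p$ and an independent uniform phase $\gamma_i\in[0,2\pi)$. Set
$$h_\alpha(x)=\sqrt{2/M}\,\sum_{i=1}^M\alpha_i\cos(\langle\omega_i,x\rangle+\gamma_i).$$
Given $n$ samples from $P$, output the function $\hat h=h_\alpha$ that minimizes $\frac1n\sum_j(y_j-h_\alpha(x_j))^2+\lambda|\alpha|_2^2$.

### 2.3 The regularized approximation error

A small RKHS norm is more than Algorithm 1 needs, since it is enough to be close to a function of small norm on the data. The standard quantity expressing this is the following [SC08].

**Definition 2: (Regularized approximation error)** For $\lambda>0$,
$$E_\lambda(f,\mu,p):=\min_c\ \|f-g_c\|_\mu^2+\lambda\|c\|_p^2 .$$

Clearly $E_\lambda\le\|f\|_\mu^2$, and $E_\lambda\le E_{a\lambda}\le aE_\lambda$ for $a\ge1$. If $f$ has RKHS norm at most $C$, then $E_\lambda\le C^2\lambda$. The alignment condition of Ref. [SRJ+25] thus corresponds to decay $\lambda^\beta$ with $\beta=1$.

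We use two facts of a standard kind, which are proven in Appendix A.

**Lemma 1: (Dual form)** *For $u\in L^2(\mu)$, let $\hat u(\omega)=\int u(x)e^{\mathrm i\langle\omega,x\rangle}\,d\mu(x)$ and*
$$Q_{\lambda,p}(u)=\|u\|_\mu^2+\frac1\lambda\sum_\omega p(\omega)|\hat u(\omega)|^2 .$$
*Then $\sqrt{E_\lambda(f,\mu,p)}=\max\{\langle f,u\rangle_\mu: Q_{\lambda,p}(u)\le1\}$.*

**Lemma 2: (Operational meaning)** *For every $f\in L^2(\mu)$,*
$$E_\lambda(f,\mu,p)\ \le\ \mathbb E\min_\alpha\big[\|f-h_\alpha\|_\mu^2+\lambda|\alpha|_2^2\big]\ \le\ E_{\lambda+2/M}(f,\mu,p).\tag{2}$$
*Moreover, for every regression problem with marginal $\mu$, Algorithm 1 satisfies*
$$\sqrt{\mathbb E R(\hat h)}\le\Big(1+\frac2{n\lambda}\Big)\Big(\sqrt{R(f)}+\sqrt{E_{\lambda+2/M}(f,\mu,p)}\Big).\tag{3}$$

Up to a factor of three, $E_{1/M}$ is therefore the regularized error achievable with $M$ features and ridge parameter $1/M$. It is also necessary for this error to be small. If $y=f(x)$ with $|f|\le1$, the output of Algorithm 1 has $\lambda|\alpha|_2^2\le1$. By Eq. (2), expected risk at most $\epsilon$ then forces $E_{\epsilon\lambda}\le2\epsilon$.

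We use Lemma 2 in place of Theorem 1 of Ref. [SRJ+25] because exponents matter here. At constant accuracy and constant $\max_\omega p(\omega)$, that theorem as printed makes $M$ nearly linear in $C$. The lower bound of the same reference, however, requires $M=\Omega(C^2)$ for a single cosine. This difference has no effect on polynomial scaling.

## 3 Problem-dependent and problem-independent dequantization

The notions we wish to compare differ in when the re-weighting is chosen.

**Definition 3: (Dependent and independent errors)** For a class $\mathcal F$ of measurable functions $\mathcal X\to[-1,1]$, define
$$D_\lambda(\mathcal F,\mu)=\sup_{f\in\mathcal F}\min_pE_\lambda(f,\mu,p),\qquad D_\lambda(\mathcal F)=\sup_\mu D_\lambda(\mathcal F,\mu),$$
$$I_\lambda(\mathcal F,\mu)=\min_p\sup_{f\in\mathcal F}E_\lambda(f,\mu,p),\qquad I_\lambda(\mathcal F)=\min_p\sup_\mu\sup_{f\in\mathcal F}E_\lambda(f,\mu,p).$$

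The minima exist because Lemma 1 makes $E_\lambda$ lower semicontinuous in $p$. In $D_\lambda$, the re-weighting may depend on both the target and the marginal. In $I_\lambda(\mathcal F,\mu)$ it may depend on the marginal only, and in $I_\lambda(\mathcal F)$ on neither.

For general classes these quantities can be far apart.

**Example 1:** Let $\mu$ be uniform and $\mathcal F=\{\cos\langle\omega,\cdot\rangle:0\ne\omega\in\Omega_L\}$. Then $D_\lambda(\mathcal F)\le\lambda$. For $\lambda\ge1/(N-1)$, every $p$ gives weight at most $\lambda$ to some nonzero frequency. Lemma 1, with $u$ proportional to the corresponding cosine, yields $I_\lambda(\mathcal F,\mu)\ge1/3$.

This is the familiar advantage of adaptive features over fixed ones [Bar93]. It relies on the class containing individual cosines but no combinations of them, whereas a trainable readout can combine its observables.

**Question 1: (Cost of problem independence)** *If the readout is universal, how large can $I_\lambda(\mathcal F_\rho)$ and $I_\lambda(\mathcal F_\rho,\mu)$ be, given the problem-dependent errors?*

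**Note on related work:** Kamath, Montasser and Srebro [KMS20] formalized the distinction between distribution-dependent and distribution-independent feature maps, and Sherstov [She10] proved a separation of a similar form in communication complexity. Neither work concerns the choice among Fourier features or relates approximation rates.

Our closest technical antecedents come from Banach space theory. The fixed-marginal bound, Eq. (5) below, is an explicit finite-circuit version of Maurey's extension argument [Mau74], combined with the cotype 2 property of the trace class [TJ74]. The operator product in Lemma 3 is borrowed from proofs of that property (see also Ref. [Pis78]). Our main contribution is the bound for unknown marginals, Eq. (6), together with the constructions showing that its exponent and the logarithm in Eq. (5) are optimal. We are not aware of earlier results of this kind.

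## 4 Guarantees and lower bounds for problem-independent re-weightings

We first isolate the property of readouts that we need. We then use it to bound both independent errors, deduce a guarantee for Algorithm 1, and give the two matching constructions.

### 4.1 Aggregating PQC functions

Let $\zeta_k=(1+1/k)^{-k/2}$, and note that $\zeta_k\ge e^{-1/2}$.

**Definition 4: (Aggregate)** A class $\mathcal G$ is a *$k$-aggregate* of $\mathcal F$ if, for all $f_1,\dots,f_k\in\mathcal F$, there are functions $g_s\in\mathcal G$ indexed by $s\in\{\pm1\}^k$ such that, for uniformly random $s$,
$$\mathbb E_s[s_ig_s]=\zeta_kf_i/\sqrt k\qquad(i=1,\dots,k).$$

Plain averaging would retain only a fraction $1/k$ of each function. A readout can retain a fraction of order $1/\sqrt k$.

**Lemma 3: (Aggregation by the readout)** *For every embedding $\rho$ and every $k$, the class $\mathcal F_\rho$ is a $k$-aggregate of itself.*

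*Proof.* Let $f_i=f_{O_i}$, and define
$$V_s=\zeta_k\prod_{i=1}^k\Big(\mathbb 1+\frac{\mathrm is_iO_i}{\sqrt k}\Big),\qquad O_s=\frac{V_s-V_s^\dagger}{2\mathrm i}.\tag{4}$$
Each factor has norm at most $\sqrt{1+1/k}$, so $\|O_s\|\le1$. Expanding the product gives $\mathbb E_s[s_iV_s]=\mathrm i\zeta_kO_i/\sqrt k$. We can thus take $g_s=f_{O_s}$. ∎

Eq. (4) also provides small aggregates of restricted architectures.

- **Restricted readouts.** Suppose that $O_i=W(\theta_i)^\dagger Z_1W(\theta_i)$. Then $V_s$ is the product of the unitaries $W(\theta_i)^\dagger e^{\mathrm is_i\arctan(k^{-1/2})Z_1}W(\theta_i)$, and a Hadamard test measures the expectation of $O_s$. This takes one ancilla, $2k$ uses of $W$ or $W^\dagger$, and no additional encoding gates.
- **Arbitrary architectures.** If trainable and encoding gates are interleaved, run $k$ copies of the circuit in parallel and let $O_i$ act on copy $i$. This multiplies the number of encoding gates by $k$, so it is natural to enlarge $\Omega$ accordingly.

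### 4.2 Efficiency of a single re-weighting

The following theorem is proven in Appendix B.

**Theorem 1: (From many re-weightings to one)** *Let $\Omega$ be any set of $N\ge2$ frequencies, let $\lambda\in(0,1]$, and let $\mathcal G$ be a $k$-aggregate of $\mathcal F$ with $k=\lceil\ell/\lambda\rceil$. Then, for every marginal $\mu$,*
$$I_\lambda(\mathcal F,\mu)\le50\,D_{\ell\lambda}(\mathcal G,\mu).\tag{5}$$
*Furthermore,*
$$I_\lambda(\mathcal F)\le\frac{50\,\ell}{\lambda}\,D_{\lambda^2}(\mathcal G).\tag{6}$$
*In particular, if a class with universal readout satisfies $D_\lambda(\mathcal F_\rho)\le A\lambda^\beta$ for all $\lambda>0$, then for $\lambda\le1$,*
$$I_\lambda(\mathcal F_\rho,\mu)\le50A(\ell\lambda)^\beta,\qquad I_\lambda(\mathcal F_\rho)\le50A\ell\,\lambda^{2\beta-1}.$$

The idea is as follows. If no single re-weighting works, duality supplies a distribution over problems for which every frequency is of little use on average. We draw $k$ of these problems and aggregate their targets with random signs. The result is one problem for which every frequency is of little use. When the $k$ problems have different marginals, we must also mix the marginals, so that each receives weight only $1/k$. This dilution produces the exponent $2\beta-1$.

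The exact RKHS norm does not detect this loss, as a known inequality shows.

**Observation 1: (Exact RKHS norms)** Suppose that every $f\in\mathcal F_\rho$ has RKHS norm at most $C$ for some re-weighting. Then one re-weighting gives all of them norm at most $4C$.

*Proof.* The noncommutative Grothendieck inequality [Pis78, Haa85] states that a bounded bilinear form $\Phi$ on two C\*-algebras admits states $\varphi_1,\varphi_2,\psi_1,\psi_2$ with
$$|\Phi(a,b)|^2\le\|\Phi\|^2\big(\varphi_1(a^*a)+\varphi_2(aa^*)\big)\big(\psi_1(b^*b)+\psi_2(bb^*)\big).$$
Let $c(O)$ be the coefficient vector of $f_O$, with a real constant term, and extend it complex-linearly to all operators. Apply the inequality to $\Phi(O,z)=\sum_\omega c_\omega(O)z_\omega$, where $z\in\ell_\infty(\Omega)$. Eq. (1) gives $\|\Phi\|\le2C$. States on $\ell_\infty(\Omega)$ are probability vectors, and $p=(\psi_1+\psi_2)/2$ satisfies $|\Phi(O,z)|\le4C\|O\|(\sum_\omega p(\omega)|z_\omega|^2)^{1/2}$ for all $z$. Hence $\|c(O)\|_p\le4C\|O\|$. ∎

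### 4.3 RFF implementation

Algorithm 1 must be able to sample from the re-weighting. The uniform convergence argument of Ref. [RR07] reduces this to sampling from a table of polynomial size.

**Observation 2: (Small support)** For $\Omega=\Omega_L$, $\lambda\le1$ and any $p$, there is a re-weighting $p'$ supported on $O(d\lambda^{-2}\log(2dL/\lambda))$ frequencies such that $E_\lambda(f,\mu,p')\le2E_\lambda(f,\mu,p)$ for all $f$ and $\mu$.

*Proof.* The function $K_p(t)=\sum_\omega p(\omega)\cos\langle\omega,t\rangle$ is periodic and $dL$-Lipschitz in the maximum norm. Apply Hoeffding's inequality and a union bound over a grid of spacing $\lambda/(8dL)$. This gives an empirical distribution $p'$ of the stated size with $\sup_t|K_p(t)-K_{p'}(t)|\le\lambda/2$. Since
$$\sum_\omega p(\omega)|\hat u(\omega)|^2=\iint K_p(x-x')u(x)u(x')\,d\mu(x)\,d\mu(x'),$$
we obtain $Q_{\lambda,p'}(u)\ge Q_{\lambda,p}(u)-\|u\|_\mu^2/2\ge Q_{\lambda,p}(u)/2$. The claim follows from Lemma 1. ∎

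**Corollary 1: (Dequantization in true risk)** *Let $\Omega=\Omega_L$, and suppose that $D_\lambda(\mathcal F_\rho)\le A\lambda^\beta$ for all $\lambda>0$, where $A\ge1$ and $\beta\in(1/2,1]$ is fixed. For every $\epsilon\in(0,1)$ there are*
$$M=O\big((A\ell/\epsilon^2)^{1/(2\beta-1)}\big)$$
*and one re-weighting, supported on $O(dM^2\log(2dLM))$ frequencies, with the following property. For every regression problem with $|y|\le1$, Algorithm 1 with $n=M^2$ and $\lambda=1/M$ achieves*
$$\mathbb ER(\hat h)\le\min_{f\in\mathcal F_\rho}R(f)+\epsilon .$$
*If the marginal is fixed in advance, the same holds for any fixed $\beta\in(0,1]$, with $M=O(\ell(A/\epsilon^2)^{1/\beta})$.*

*Proof.* Theorem 1 and Observation 2 give a re-weighting with $E_{3/M}\le300A\ell M^{1-2\beta}$ in the first case, and $E_{3/M}\le300A(\ell/M)^\beta$ in the second. Let $\delta=\epsilon/10$, and choose $M$ so that this bound is at most $\delta^2$. Then also $2/M\le\delta$. The optimal $f$ has $R(f)\le R(0)\le1$, so Eq. (3) gives $\mathbb ER(\hat h)\le(\sqrt{R(f)}+3\delta)^2\le R(f)+\epsilon$. ∎

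**Summary:** Consider a Pauli-encoded model with a universal readout. A problem-dependent rate with fixed $\beta>1/2$ and $A=\mathrm{poly}(d)$ implies efficient problem-independent dequantization, given a polynomial-size table of frequencies.

### 4.4 Lower bounds for unknown marginals

One might suspect that the dilution step in Theorem 1 is wasteful. The next theorem, proven in Appendix C, shows that the resulting exponent is exact.

**Theorem 2: (Optimality of the exponent $2\beta-1$)** *Let $\beta\in[1/2,1)$, let $d\ge4$ be even, and put $q=2^{d/2}$. There is a mixed-state embedding $\rho$, with $\mathrm{poly}(d)$ gates and one Pauli encoding gate per coordinate, such that the following hold for $\Omega=\Omega_1$.*

1. *For all $\lambda>0$, we have $D_\lambda(\mathcal F_\rho)\le\frac{18}{1-\beta}\lambda^\beta$.*
2. *For $\frac1{q-1}\le\lambda\le1$, we have $I_\lambda(\mathcal F_\rho)\ge\lambda^{2\beta-1}/40$.*
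3. *For every distribution $p$ on $\mathbb Z^d$ and every $1\le M<q/2$, there is a problem with $y=f(x)$ and $f\in\mathcal F_\rho$ on which, with probability at least $1/2$, every linear combination of $M$ sampled features has risk at least $M^{1-2\beta}/32$.*

*The lower bounds use only observables that are products of Pauli $Z$ operators.*

Part 3 holds for any amount of data and any regularization. At $\beta=1/2$, every noiseless problem with target in $\mathcal F_\rho$ is solved to risk $\epsilon$ with $O(\epsilon^{-2})$ features from its own re-weighting. By Theorem 1, $O(d\epsilon^{-2})$ features suffice if only the marginal is known. A re-weighting fixed in advance needs $2^{d/2-1}$ features to bring the expected risk below $1/64$.

The construction hides the targets on exponentially many subspaces of $\mathbb F_2^d$. These subspaces meet only at the origin, and so do their orthogonal complements. The first property, together with Parseval's identity for the output register, ensures that each observable responds strongly to only a few of them. The second ensures that no frequency helps with two of them.

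Part 2 also survives a change to non-integer frequencies.

**Observation 3: (All shift-invariant kernels)** Let $d\ge8$ be divisible by four, and put $q=2^{d/4}$. A variant of the embedding satisfies part 1 and has the following property. For every continuous, positive semidefinite, shift-invariant kernel $K$ on $\mathbb R^d$ with $K(x,x)=1$, and every $\lambda\in[\frac1{q-1},1]$, there are $f\in\mathcal F_\rho$ and $\mu$ with
$$\inf_g\ \|f-g\|_\mu^2+\lambda\|g\|_K^2\ge\lambda^{2\beta-1}/40 .$$

Kernel ridge regression with labels bounded by one returns a function with $\|g\|_K^2\le1/\lambda$. Take $\beta=1/2$ and apply Observation 3 at $\lambda/80$. The worst-case risk is then at least $1/80$ whenever $80/(q-1)\le\lambda\le1$. In this range, exact kernel evaluation as in Ref. [SSG25] does not remove the obstruction.

### 4.5 Lower bounds for known marginals

Finally, the factor $\ell$ in Eq. (5) is necessary, in its dependence on both $d$ and $L$. The proof is in Appendix D.

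**Theorem 3: (Optimality of the logarithm)** *Let $d$ be divisible by four, let $L\ge1$ and $\Omega=\Omega_L$, and let $B=2^r$ for an integer $1\le r\le d/4$. There are a pure-state embedding $\rho$, with at most $L$ Pauli encoding gates per coordinate, and a marginal $\mu$ such that, for all $\lambda>0$,*
$$D_\lambda(\mathcal F_\rho,\mu)\le6B\lambda,\qquad I_\lambda(\mathcal F_\rho,\mu)\ge\tfrac12\min\{1,B\ell\lambda/6\}.$$
*Moreover, for any random choice of $M\le B\ell/12$ features that is independent of the target, some $f\in\mathcal F_\rho$ has expected squared $L^2(\mu)$-distance at least $1/2$ from their span.*

**Summary:** With a universal readout and a known marginal, the worst-case cost of not knowing the target is a factor $\Theta(d\log(2L))$ in the number of features. This cost occurs at feature counts ranging from constant to exponential in $d$.

## 5 Discussion and conclusions

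For a universal readout, our answer to Question 1 is as follows.

| The re-weighting may depend on | Regularized error at $\lambda=1/M$ | Optimality |
|---|---|---|
| Target and marginal | $AM^{-\beta}$ (assumed) | |
| Marginal only | $O(A(\ell/M)^\beta)$ | $\ell$ is needed at $\beta=1$ (Theorem 3) |
| Neither | $O(A\ell M^{1-2\beta})$ | The exponent is exact for $\frac12\le\beta<1$ (Theorem 2) |

These bounds refine the design guidance of Ref. [SRJ+25]. With a universal readout, mutual misalignment offers almost no additional protection against a re-weighting adapted to the input distribution. Against a fully problem-independent re-weighting, it offers at most polynomial protection when $\beta>1/2$, and can offer exponential protection when $\beta\le1/2$. The exact RKHS norm cannot reveal this threshold, since its dependent and independent versions agree within a factor of four.

Three limitations should be kept in mind. First, for a restricted architecture the hypothesis concerns an aggregate, and Example 1 shows that some such requirement is unavoidable. Second, our upper bounds provide no efficient procedure for finding the re-weighting. Third, the embeddings in Theorems 2 and 3 are classically simulable, so they delimit RFF dequantization without exhibiting a quantum advantage.

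## 6 Future directions

**Finding the re-weighting:** For which embeddings can the distribution in Eq. (5) be computed efficiently from the circuit and unlabelled data?

**The remaining logarithm:** We have not shown that the factor $\ell$ in Eq. (6) is necessary. Observation 1 removes it for exact RKHS norms, but its optimal power for $1/2<\beta<1$ is open.

**Unregularized hypotheses:** Our lower bounds allow arbitrary coefficients, whereas the hypothesis of Theorem 1 controls their norm. It would be interesting to locate the threshold when only the number of problem-dependent frequencies is controlled.

## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* For all $u$ and all $c$ supported on the support of $p$, the Cauchy–Schwarz inequality gives
$$\langle f,u\rangle_\mu=\langle f-g_c,u\rangle_\mu+\operatorname{Re}\sum_\omega c_\omega\hat u(\omega)\le\big(\|f-g_c\|_\mu^2+\lambda\|c\|_p^2\big)^{1/2}Q_{\lambda,p}(u)^{1/2}.$$
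Now let $c$ be the minimizer and let $u=f-g_c$. Stationarity means that $\lambda\overline{c_\omega}=p(\omega)\hat u(\omega)$ for all $\omega$. Hence $\langle f,u\rangle_\mu=Q_{\lambda,p}(u)=E_\lambda$. If this value is nonzero, rescaling $u$ attains the bound, and otherwise $u=0$ does. ∎

*Proof of Lemma 2.* Write $\psi_{\omega,\gamma}(x)=\sqrt2\cos(\langle\omega,x\rangle+\gamma)$. Averaging over the phase gives $\mathbb E\langle\psi_{\omega,\gamma},u\rangle_\mu^2=\sum_\omega p(\omega)|\hat u(\omega)|^2$. Therefore, for any feature-dependent $\alpha$,
$$\langle f,u\rangle_\mu=\mathbb E\langle f-h_\alpha,u\rangle_\mu+\mathbb E\langle h_\alpha,u\rangle_\mu\le\big(\mathbb E[\|f-h_\alpha\|_\mu^2+\lambda|\alpha|_2^2]\big)^{1/2}Q_{\lambda,p}(u)^{1/2}.$$
With Lemma 1, this proves the first inequality in Eq. (2).

For the second we use the sampling argument of Ref. [RR08]. Let $c$ attain $E_{\lambda+2/M}$, and put
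$$\alpha_i=\sqrt{2/M}\,\operatorname{Re}(c_{\omega_i}e^{-\mathrm i\gamma_i})/p(\omega_i).$$
Then $\mathbb Eh_\alpha=g_c$ and $\mathbb E|\alpha|_2^2=\|c\|_p^2$. Also, $\operatorname{Var}h_\alpha(x)\le2\|c\|_p^2/M$ for every $x$. It follows that
$$\mathbb E\big[\|f-h_\alpha\|_\mu^2+\lambda|\alpha|_2^2\big]\le E_{\lambda+2/M}(f,\mu,p).\tag{7}$$

For Eq. (3) we use a leave-one-out argument, as in Ref. [Zha03]. Fix the features and draw $n+1$ samples, whose feature vectors $\phi_j$ satisfy $|\phi_j|_2^2\le2$. Let $\alpha'$ minimize $\sum_{j=1}^{n+1}(y_j-h_{\alpha'}(x_j))^2+n\lambda|\alpha'|_2^2$. Let $\hat h_{-j}$ be the output of Algorithm 1 with sample $j$ omitted. The Sherman–Morrison formula gives
$$y_j-\hat h_{-j}(x_j)=\Big(1+\phi_j^T\big(n\lambda\mathbb 1+\textstyle\sum_{i\ne j}\phi_i\phi_i^T\big)^{-1}\phi_j\Big)\big(y_j-h_{\alpha'}(x_j)\big).$$
The prefactor lies in $[1,1+2/(n\lambda)]$. Square this identity, average over $j$ and the samples, and use the optimality of $\alpha'$. For every $\alpha$ that does not depend on the samples, we obtain
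$$\mathbb E_{\rm samples}R(\hat h)\le\Big(1+\frac2{n\lambda}\Big)^2\big(R(h_\alpha)+\lambda|\alpha|_2^2\big).$$
Take $\alpha$ as in Eq. (7) and average over the features. Minkowski's inequality, applied to $y-h_\alpha=(y-f)+(f-h_\alpha)$, then yields Eq. (3). ∎

## Appendix B: Proof of Theorem 1

We prove both bounds together. For Eq. (5), only the marginal $\mu$ is admissible and $I=I_\lambda(\mathcal F,\mu)$. For Eq. (6), all marginals are admissible and $I=I_\lambda(\mathcal F)$. We may assume $I>0$, and we fix $0<v<I$.

**Step 1: A distribution of witnesses.** Call $(f,\mu',u)$ a *witness* if $f\in\mathcal F$, the marginal $\mu'$ is admissible, and
$$\|u\|_{\mu'}\le1,\qquad\langle f,u\rangle_{\mu'}\ge\sqrt v.$$
The transform $\hat u$ is taken with respect to $\mu'$, so $|\hat u(\omega)|\le1$. By the definition of $I$ and Lemma 1, every $p$ has a witness with $\sum_\omega p(\omega)|\hat u(\omega)|^2\le\lambda$.

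Let $\mathcal C\subset\mathbb R^\Omega$ be the convex hull of the vectors $(|\hat u(\omega)|^2)_\omega$ of all witnesses. We claim that $\mathcal C$ meets the open convex set $\{a:a_\omega<2\lambda\text{ for all }\omega\}$. If not, a hyperplane separates the two sets. Its normal can be taken nonnegative, because the open set is unbounded below in each coordinate. Normalizing it gives a re-weighting $p$ with $\sum_\omega p(\omega)a_\omega\ge2\lambda$ on $\mathcal C$, which is a contradiction.

There is thus a finitely supported distribution over witnesses such that
$$\mathbb E|\hat u(\omega)|^2\le2\lambda\qquad\text{for all }\omega\in\Omega.\tag{8}$$

**Step 2: One problem from $k$ witnesses.** Draw independent witnesses $(f_i,\mu_i,u_i)$, for $i=1,\dots,k$, and independent uniform signs $s_i$. Let $g_s\in\mathcal G$ be as in Definition 4, and define
$$\bar\mu=\frac1k\sum_i\mu_i,\qquad r_i=\frac{d\mu_i}{d\bar\mu},\qquad U=\frac1{\sqrt k}\sum_is_ir_iu_i .$$
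We have $0\le r_i\le\kappa$, where $\kappa=1$ for Eq. (5) and $\kappa=k$ for Eq. (6). Averaging over the signs gives
$$\mathbb E_s\langle g_s,U\rangle_{\bar\mu}=\frac{\zeta_k}k\sum_i\langle f_i,u_i\rangle_{\mu_i}\ge\sqrt{v/e},\tag{9}$$
$$\mathbb E_s\|U\|_{\bar\mu}^2=\frac1k\sum_i\int r_iu_i^2\,d\mu_i\le\kappa.\tag{10}$$
The transform of $U$ with respect to $\bar\mu$ is $\hat U(\omega)=k^{-1/2}\sum_is_i\hat u_i(\omega)$.

**Step 3: All Fourier coefficients of $U$ are small.** Let $X_\omega=\operatorname{Re}\hat U(\omega)$. This is a sum of independent symmetric variables, each bounded by $k^{-1/2}$. By Eq. (8), their variances sum to at most $2\lambda$.

Set $t=\sqrt{\ell/(2\lambda)}$, so that $t\le\sqrt k$. Since $\cosh a\le1+a^2$ for $|a|\le1$, we have $\mathbb E\cosh(tX_\omega)\le e^{2\lambda t^2}=e^\ell$. The function $a\mapsto\cosh(t\sqrt a)$ is increasing and convex on $[0,\infty)$, so Jensen's inequality gives
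$$\cosh\Big(t\sqrt{\mathbb E\max_\omega X_\omega^2}\Big)\le\sum_\omega\mathbb E\cosh(tX_\omega)\le Ne^\ell=\tfrac12e^{2\ell}.$$
Hence $\mathbb E\max_\omega X_\omega^2\le4\ell^2/t^2=8\ell\lambda$. The imaginary parts obey the same bound, and so
$$\mathbb E\max_\omega|\hat U(\omega)|^2\le16\ell\lambda.\tag{11}$$

**Step 4: Comparison with the dependent error.** Let $\Lambda>0$. Write $D$ for $D_\Lambda(\mathcal G,\mu)$ in the first case and for $D_\Lambda(\mathcal G)$ in the second. For each outcome, apply Lemma 1 with the best re-weighting for $(g_s,\bar\mu)$. This gives
$$\langle g_s,U\rangle_{\bar\mu}\le\sqrt D\,\Big(\|U\|_{\bar\mu}^2+\frac1\Lambda\max_\omega|\hat U(\omega)|^2\Big)^{1/2}.$$
Taking expectations and using Eqs. (9)–(11), we find
$$v\le e\,(\kappa+16\ell\lambda/\Lambda)\,D .$$
For $\kappa=1$ and $\Lambda=\ell\lambda$, the prefactor is $17e<50$. For $\kappa=k\le2\ell/\lambda$ and $\Lambda=\lambda^2$, it is at most $18e\ell/\lambda<50\ell/\lambda$. Letting $v$ increase to $I$ proves Eqs. (5) and (6). The last statement of the theorem follows from Lemma 3. ∎

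## Appendix C: Proofs of Theorem 2 and Observation 3

**The subspaces.** Let $r=d/2$ and $\tau=2\beta-1\in[0,1)$. Identify $\mathbb F_q$ with $\mathbb F_2^r$ through a basis, and identify each $j\in\{0,\dots,q-1\}$ with its binary expansion. For $1\le j<q$, set
$$H_j=\{(a,ja):a\in\mathbb F_q\}\subset\mathbb F_2^d,\qquad w_j=2^{-\tau\lfloor\log_2j\rfloor/2},$$
where $ja$ is the product in $\mathbb F_q$. Then $w_j\le1$ and $j^{-\tau}\le w_j^2\le2j^{-\tau}$.

For $i\ne j$ we have $H_i\cap H_j=\{0\}$. Counting dimensions gives $H_i+H_j=\mathbb F_2^d$, and hence also $H_i^\perp\cap H_j^\perp=\{0\}$.

**The embedding.** Prepare $\bigotimes_ie^{-\mathrm ix_iY/2}|0\rangle$ and measure it in the computational basis, obtaining $z\in\mathbb F_2^d$. If $z\in H_j\setminus\{0\}$ for some $j$, output the $r$-qubit state
$$(\mathbb 1+w_jZ^j)/q,$$
where $Z^j$ is the product of Pauli $Z$ operators selected by the bits of $j$. Otherwise, output $\mathbb 1/q$. All other registers are discarded.

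This takes $\mathrm{poly}(d)$ gates. The index $j$ is found by one field division. To prepare the output, draw a uniform string $\xi\in\mathbb F_2^r$. If $\langle j,\xi\rangle=1$, then with probability $w_j$ flip the bit of $\xi$ at the leading one of $j$. There are at most $r$ distinct values of $w_j$, and all measurements can be deferred.

Write $P_j(x)=\Pr[z\in H_j\setminus\{0\}\mid x]$, so that $\sum_jP_j(x)\le1$. Every model function has the form
$$f_O=b_0+\sum_{j\ge1}w_jb_jP_j,\qquad b_j=\frac{\operatorname{Tr}[OZ^j]}q,\qquad\sum_{j\ge0}b_j^2\le\frac{\operatorname{Tr}[O^2]}q\le1 .$$

**Part 1.** For any subspace $H$,
$$\Pr[z\in H\mid x]=\frac1{|H^\perp|}\sum_{v\in H^\perp}\ \prod_{i:v_i=1}\cos x_i .$$
This is a convex combination of cosines with frequencies in $\Omega_1$. Applying it to $H_j$ and to $\{0\}$ shows that the coefficients of $P_j$ have $\ell_1$-norm at most $2$.

The claim is trivial for $\lambda>1$. For $\lambda\le1$, let $t=\lceil\lambda^{-1/2}\rceil\le2\lambda^{-1/2}$ and
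$$J=\{1\le j<q:\ j\le t\ \text{ or }\ b_j^2>1/t\}.$$
Then $|J|\le2t$. Let $g_c=b_0+\sum_{j\in J}w_jb_jP_j$. Since $\sum_jP_j\le1$,
$$\sup_x|f_O(x)-g_c(x)|^2\le\max_{j\ge1,\,j\notin J}w_j^2b_j^2\le2t^{-1-\tau},$$
where an empty maximum is zero. By the Cauchy–Schwarz inequality,
$$|c|_1^2\le1+4\sum_{j\in J}w_j^2\le1+8\sum_{j=1}^{2t}j^{-\tau}\le\frac{17\,t^{1-\tau}}{1-\tau}.$$
Eq. (1) now gives, for every $\mu$,
$$\min_pE_\lambda(f_O,\mu,p)\le2\lambda^\beta+\frac{34\lambda^\beta}{1-\tau}\le\frac{18\lambda^\beta}{1-\beta}.$$

**The hard problems.** On input $x=\pi z$ with $z\in\{0,1\}^d$, the measurement returns $z$ with certainty. Let $\nu$ be uniform on $\{0,\pi\}^d$, and let $\nu_j$ be uniform on $\pi H_j$. Define
$$f_j=f_{Z^j}=w_jP_j,\qquad\mu_j=\frac{\nu_j+\nu}2,\qquad u_j=\frac{d\nu_j}{d\mu_j}-\frac{d\nu}{d\mu_j}.$$
Both densities lie in $[0,2]$, and $q\ge4$. Therefore
$$\|u_j\|_{\mu_j}\le2,\qquad\langle f_j,u_j\rangle_{\mu_j}=w_j(1-1/q)^2\ge w_j/2.\tag{12}$$
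For integer $\omega$ we have $e^{\mathrm i\langle\omega,\pi z\rangle}=(-1)^{\langle\omega,z\rangle}$. On $\mathbb Z^d$, the transform $\hat u_j$ is thus the indicator function of
$$\Gamma_j=\{\omega:\ \omega\bmod2\in H_j^\perp\setminus\{0\}\}.$$
The sets $\Gamma_j$ are pairwise disjoint and invariant under $\omega\mapsto-\omega$.

**Part 2.** Let $t=\lceil1/\lambda\rceil\le\min\{q-1,2/\lambda\}$. For any $p$, some $j\le t$ has $p(\Gamma_j)\le\lambda$, and hence $Q_{\lambda,p}(u_j)\le5$. By Lemma 1 and Eq. (12),
$$E_\lambda(f_j,\mu_j,p)\ge w_j^2/20\ge\lambda^\tau/40 .$$

**Part 3.** Some $j\le2M\le q-1$ has $p(\Gamma_j)\le1/(2M)$. With probability at least $1/2$, no sampled frequency lies in $\Gamma_j$. Every sampled feature is then orthogonal to $u_j$, whatever its phase. By Eq. (12), every $h$ in their span satisfies
$$\|f_j-h\|_{\mu_j}^2\ge\frac{\langle f_j,u_j\rangle_{\mu_j}^2}{\|u_j\|_{\mu_j}^2}\ge\frac{w_j^2}{16}\ge\frac{M^{-\tau}}{32}.\qquad∎$$

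*Proof of Observation 3.* Take $r=d/4$, and let each of the $2r$ bits of $z$ be the parity of its own pair of measured input bits. The expectation of $(-1)^{\langle v,z\rangle}$ given $x$ is still a product of cosines, so the proof of part 1 is unchanged. Define $\nu$ and $\nu_j$ by drawing $z$ as before, and then drawing a uniform $x\in\{0,\pi\}^d$ with these parities. Eq. (12) continues to hold.

For real $\eta$ and a bit $\xi$, we can write $e^{\mathrm i\pi\eta\xi}=a+b(-1)^\xi$ with $|a|^2+|b|^2=1$. For every $\omega\in\mathbb R^d$, it follows that
$$\mathbb E[e^{\mathrm i\langle\omega,x\rangle}\mid z]=\prod_i\big(a_ia_i'+b_ib_i'(-1)^{z_i}\big),\qquad|a_ia_i'|+|b_ib_i'|\le1 .$$
The Walsh coefficients of this function of $z$ have $\ell_1$-norm at most one, and $\hat u_j(\omega)$ is their sum over $H_j^\perp\setminus\{0\}$. Thus $\sum_j|\hat u_j(\omega)|^2\le1$.

Let $p$ be the spectral probability measure of $K$ given by Bochner's theorem. Then some $j\le\lceil1/\lambda\rceil$ has $\int|\hat u_j|^2dp\le\lambda$. The reproducing property gives $|\langle g,u_j\rangle_{\mu_j}|\le\sqrt\lambda\,\|g\|_K$. Hence
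$$w_j/2\le2\|f_j-g\|_{\mu_j}+\sqrt\lambda\,\|g\|_K\le\sqrt5\,\big(\|f_j-g\|_{\mu_j}^2+\lambda\|g\|_K^2\big)^{1/2},$$
and the claim follows as in part 2. ∎

## Appendix D: Proof of Theorem 3

The construction combines a lacunary set with the averaging argument behind Littlewood's mixed-norm inequality [Lit30].

**The data.** Let $m=\lfloor\log_4((L+1)/2)\rfloor$ and $T=2\cdot4^m\le L+1$. In the first $d/2$ coordinates, padded with zeros, take
$$S_1=\{\pi\cdot(a,a^3):a\in\mathbb F_{2^r}\},$$
where field elements are written as bit strings. In the remaining coordinates, take
$$S_2=\{\pi4^{-i}e_j:\ 0\le i\le m,\ 1\le j\le d/2\}.$$
Let $\mu$ be uniform on $S=S_1\times S_2$. Since $\ell\le d\ln(2L+2)\le d(m+1)\ln16\le6|S_2|$, we have $|S|\ge B\ell/6$.

**The embedding.** For each coordinate $x_j$, prepare $T-1$ qubits in the state $T^{-1/2}\sum_{a=0}^{T-1}|1^a0^{T-1-a}\rangle$, and apply $e^{-\mathrm ix_jZ/2}$ to each of them. Up to a global phase, term $a$ is multiplied by $e^{\mathrm iax_j}$. These states are orthonormal as $x_j$ ranges over the multiples of $2\pi/T$ in $[0,2\pi)$. Distinct points of $S$ therefore have orthogonal embeddings, and the restriction of $\mathcal F_\rho$ to $S$ is the whole cube $[-1,1]^S$.

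**Upper bound.** We establish one fact for each factor of $S$.

First, suppose that $a_1+\dots+a_4=0$ in $\mathbb F_{2^r}$. Then $\sum_ia_i^3=(a_1+a_2)(a_1+a_3)(a_2+a_3)$. Four vectors $(a_i,a_i^3)$ therefore sum to zero only if they are equal in pairs. For $t\in\mathbb R^B$ and uniform $v\in\{0,1\}^{2r}$, the variable $Y=\sum_at_a(-1)^{\langle v,(a,a^3)\rangle}$ consequently has $\mathbb EY^2=|t|_2^2$ and $\mathbb EY^4\le3|t|_2^4$. By Hölder's inequality,
$$\mathbb E|Y|\ge|t|_2/\sqrt3\ge|t|_1/\sqrt{3B}.\tag{13}$$

Second, for any signs $(\sigma_\xi)_{\xi\in S_2}$, there is an integer vector $\eta$ with $|\eta_j|\le L$ such that
$$\sigma_\xi\cos\langle\eta,\xi\rangle\ge1/\sqrt2\qquad\text{for all }\xi\in S_2.\tag{14}$$
To see this, construct each $\eta_j$ by induction on $i$. Its parity settles $i=0$. For $i\ge1$, adding $2\cdot4^{i-1}$ shifts the angle $\pi4^{-i}\eta_j$ by $\pi/2$ and preserves all earlier angles modulo $2\pi$. We can thus place this angle within $\pi/4$ of $0$ or of $\pi$, as required. Finally, reduce $\eta_j$ modulo $T$ so that $|\eta_j|\le4^m\le L$.

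Now let $t\in\mathbb R^S$, and form $Y_\xi$ from the slice $t(\cdot,\xi)$ for each $\xi\in S_2$. By Eq. (13), some $v$ satisfies $\sum_\xi|Y_\xi|\ge|t|_1/\sqrt{3B}$. Choose $\eta$ by Eq. (14) for the signs of the $Y_\xi$. The frequency $\omega=(v,0,\eta)\in\Omega_L$ then satisfies
$$\sum_{x\in S}t(x)\cos\langle\omega,x\rangle=\sum_{\xi\in S_2}Y_\xi\cos\langle\eta,\xi\rangle\ge|t|_1/\sqrt{6B}.$$
Since $t$ was arbitrary, the separating hyperplane theorem shows that $[-1,1]^S$ lies in $\sqrt{6B}$ times the convex hull of the cosines restricted to $S$. Every model function thus agrees on $S$ with some $g_c$ with $|c|_1^2\le6B$. Eq. (1) gives $D_\lambda(\mathcal F_\rho,\mu)\le6B\lambda$.

**Lower bounds.** Let $f$ take independent uniform values $\pm1$ on $S$. Then $\mathbb E|\hat f(\omega)|^2=1/|S|$ for every $\omega$. For each $p$, some such $f$ therefore has $Q_{\lambda,p}(f)\le1+1/(\lambda|S|)$. Lemma 1 gives
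$$E_\lambda(f,\mu,p)\ge\frac{\lambda|S|}{1+\lambda|S|}\ge\tfrac12\min\{1,B\ell\lambda/6\}.$$
Similarly, the projection of $f$ onto a fixed subspace of $L^2(\mu)$ of dimension at most $M$ has expected squared norm at most $M/|S|\le1/2$. Averaging over the random features and then fixing $f$ proves the last claim. ∎
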